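# The Limits of Raw Clusters: Tight Bounds for Methods That Mix Their Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $n$ examples with an $(s,\delta)$ raw clustering, ClusterACDM solves least squares with a $\lambda$-strongly convex regularizer in $\widetilde O(n+\sqrt{(s+n\delta)/\lambda})$ iterations. It operates on linear combinations of examples, so lower bounds that count accesses to single examples do not apply to it.

We prove lower bounds against all randomized algorithms that can use *any* linear combination of matrix-valued examples at unit cost. For the squared loss, the rate above is optimal. For general smooth convex losses it is unattainable, even when the losses are known in full: the optimal rate is $\widetilde\Theta(n+\sqrt{\min\{n,s+n^2\delta\}/\lambda})$. We also determine both complexities, up to logarithmic factors, for every pattern of pairwise distances.

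## 1 Introduction

Training should be cheaper when many examples are nearly alike. Allen-Zhu, Yuan and Sridharan [1] made this precise for regularized least squares. Suppose the data split into $s$ clusters, with average squared distance at most $\delta$ inside each. Their method ClusterACDM applies a Haar transformation to every cluster and then runs accelerated coordinate descent. The iteration count drops from $\widetilde O(n+\sqrt{n/\lambda})$ to

$$\widetilde O\Big(n+\sqrt{(s+n\delta)/\lambda}\Big). \tag{1.1}$$

This leaves three questions. Can another transformation beat (1.1)? Is the restriction to the squared loss necessary? How much more can be gained from all the pairwise distances than from one clustering? We answer these in an oracle model that contains ClusterACDM.

### 1.1 Known Results and Our Notion of Mixed Queries

Lan and Zhou [2] and Woodworth and Srebro [3] proved that the rate $n+\sqrt{n/\lambda}$ is optimal for general finite sums. Their arguments count how often each summand is accessed, whereas one step of ClusterACDM can involve a whole cluster. The difference matters. If $k$ examples occupy disjoint rows and columns, then one product with their sum does the work of $k$ separate products.

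We study

$$\min_x\ P(x)=\frac1n\sum_{i=1}^n\phi_i(A_ix)+r(x). \tag{1.2}$$

The losses $\phi_i$ and the regularizer $r$ are known. So is a dataset $a_1,\dots,a_n$ that controls the distances between the feature matrices:

$$\|A_i\|\le1,\qquad \|A_i-A_j\|\le\|a_i-a_j\|. \tag{1.3}$$

Matrix norms are operator norms unless marked otherwise. The setting of [1] is $A_i=a_i^T$.

The algorithm learns about the matrices through *mixed queries*. It chooses $\alpha\in\mathbb R^n$ and vectors $x,y$, and receives

$$A(\alpha)x\quad\text{and}\quad A(\alpha)^Ty,\qquad\text{where } A(\alpha)=\sum_i\alpha_iA_i .$$

All other computation is free. A stochastic gradient costs two queries. An iteration of ClusterACDM costs $O(1)$ queries, and this remains true if its Haar matrix is replaced by any other orthogonal matrix.

### 1.2 Our New Results

Let $Q_{\rm sq}$ be the optimal number of queries for the squared loss, and $Q_{\rm cvx}$ the optimal number for arbitrary 1-smooth convex losses. Section 2.2 gives the formal definitions. A tilde hides powers of $\log(n/(\lambda\varepsilon))$, where $\varepsilon$ is the accuracy.

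**Theorem 1.1.** *Let $1\le s\le n$ and $0<\delta\le1$. In the worst case over datasets with an $(s,\delta)$ raw clustering,*

$$Q_{\rm sq}=\widetilde\Theta\bigg(n+\sqrt{\frac{s+n\delta}{\lambda}}\bigg),\qquad Q_{\rm cvx}=\widetilde\Theta\bigg(n+\sqrt{\frac{\min\{n,\ s+n^2\delta\}}{\lambda}}\bigg).$$

*Both lower bounds hold without logarithmic loss.*

Thus clustering helps the squared loss as soon as $s\ll n$ and $\delta\ll1$. For general losses, even a single cluster gives no improvement until $\delta\ll1/n$.

For the finer statement, let $\delta_s$ be the smallest average squared within-cluster distance that $s$ clusters can achieve. Let $\delta'_s$ be the same quantity for the truncated distances $\min\{1,\sqrt s\,\|a_i-a_j\|\}$. Put

$$s_{\rm sq}=\max\Big\{1,\ \max_{s\le n}s\,\delta_s\Big\},\qquad s_{\rm cvx}=\max\Big\{1,\ \max_{s\le n}s\,\delta'_s\Big\}.$$

**Theorem 1.2.** *For every dataset of $n$ distinct points in the unit ball,*

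$$Q_{\rm sq}=\widetilde\Theta\Big(n+\sqrt{s_{\rm sq}/\lambda}\Big),\qquad Q_{\rm cvx}=\widetilde\Theta\Big(n+\sqrt{s_{\rm cvx}/\lambda}\Big).$$

For example, a $\sqrt n\times\sqrt n$ planar grid of unit diameter has $\delta_s=\Theta(1/s)$ for $s\le n/2$. Up to logarithms we obtain:

| Setting | Queries |
|---|---|
| Bound (1.1) with the best clustering | $n+n^{1/4}/\sqrt\lambda$ |
| Optimum for the squared loss | $n+1/\sqrt\lambda$ |
| Optimum for general losses | $n+n^{1/2}/\sqrt\lambda$ |

**Techniques Behind the Lower Bounds.** A mixed query divides one unit of squared norm among the clusters. We show that progress along a chain of length $t$ is bounded by a sum of products of $t$ such shares, taken *in increasing time order*. The ordering contributes a factor $1/t!$, which cancels the benefit of touching many clusters at once.

For general losses we build a branching chain. Each of $k$ clusters supplies a piece of norm only $1/\sqrt k$ to every link, yet crossing a link takes $\Omega(k)$ queries on average.

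### 1.3 To Practitioners

**One Level vs. Many.** The optimal method for the squared loss is a Haar transformation over a suitable hierarchy of clusterings. Since $\min_s(s+n\delta_s)=O(\sqrt{n\,s_{\rm sq}})$, its gain over one clustering is at most $\widetilde O(n^{1/4})$ when clusterings are measured by $\delta_s$. The grid attains this gain.

**Scope.** If each $A_i$ has one row, then $n$ queries reveal all the data. Our hard instances therefore use matrices with many rows. They do not rule out methods that exploit low rank or entrywise access, such as [4].

The dimension is polynomial in the problem parameters for the squared loss, and exponential in the chain length for general losses. We do not know whether the separation between the two persists in polynomial dimension. Our upper bound for general losses concerns queries only.

### 1.4 Other Related Work

For a single matrix, randomized matrix–vector lower bounds were proved by Braverman et al. [5] and made tight by Dereziński, Epperly and Meyer [6]; see also Shamir [7]. These correspond to the case $k=1$ of Theorem 3.1. The new content there is the factor $k$ when $k$ problems can be queried in superposition.

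Jadbabaie, Makur and Shah [8] exploit smoothness in the data to reduce the number of black-box gradient calls. Quantization errors are used to bound the complexity of numerical integration in [9].

We use several known tools: Gaussian conditioning [10, 11], Golub–Kahan bidiagonalization, Gil's inequality for nilpotent matrices [12], ball growing [13], and Haar bases on trees [14].

**Roadmap.** Section 2 fixes the model. Sections 3 and 4 state the bounds for the squared loss and for general losses, with proofs in Appendices A and B. Section 5 deduces the main theorems. Appendices C and D prove the auxiliary lemmas.

## 2 Preliminaries

### 2.1 Raw Clustering

The dataset consists of $n\ge2$ distinct vectors of norm at most 1, and $d_{ij}=\|a_i-a_j\|$. Following [1], a partition into $s$ clusters is an *$(s,\delta)$ raw clustering* if $|S|^{-2}\sum_{i,j\in S}d_{ij}^2\le\delta$ for each cluster $S$. The *cost* of a partition $\mathcal S$ is

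$$\frac1n\sum_{S\in\mathcal S}\frac1{|S|}\sum_{i,j\in S}d_{ij}^2 .$$

Then $\delta_s$ is the least cost with at most $s$ clusters, and $\delta_s'$ is the same for the metric $\min\{1,\sqrt s\,d_{ij}\}$.

Our lower bounds use well-separated groups of points.

**Definition 2.1.** For $0<\rho\le1$, a *$(k,w,\rho)$ packing* is a family of sets $C_1,\dots,C_k\subseteq[n]$, each of size $wn\ge1$, such that points in different sets are at distance at least $\rho$.

**Lemma 2.2.** *Consider any metric on $[n]$ of diameter at most 2. If $\delta_s\ge1/n$, there is a $(k,w,\rho)$ packing with $\Omega(s/\log n)\le k\le s$ and $kw\rho^2=\Omega(\delta_s/\log^3n)$.*

Our upper bounds use trees. Let $J=\lceil\log_2n\rceil$. A *hierarchy* is a rooted tree with levels $0,\dots,J$ and at most $2^j$ nodes on level $j$. Every node is labelled by an example. All leaves lie on level $J$, and they carry each example exactly once.

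For a node $v$, let $j(v)$ be its level, $w_v$ the fraction of leaves below it, and $A_v$ the matrix of its label. Let $d_v$ be the distance from its label to its parent's label.

**Lemma 2.3.** *Each of the following holds for some hierarchy, with sums over non-root nodes:*

$$\text{(a)}\ \sum_v2^{j(v)}w_vd_v^2\le2Js_{\rm sq},\qquad \text{(b)}\ \sum_v2^{j(v)}w_v\min\{1,2^{j(v)}d_v^2\}\le4Js_{\rm cvx}.$$

### 2.2 Convex Optimization

Fix a dataset, $0<\lambda\le1$ and $0<\varepsilon\le1/100$. An instance of (1.2) consists of matrices of a common shape satisfying (1.3), convex 1-smooth losses $\phi_i$, and a proper closed $\lambda$-strongly convex $r$. The *squared loss* is $\phi_i(z)=\frac12\|z-l_i\|^2$.

An algorithm *solves* the instance if, with probability at least $2/3$, its output satisfies $\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$, where $x^*$ is the minimizer. We define $Q_{\rm cvx}$ as the least number of mixed queries that suffices for all instances in all dimensions, and $Q_{\rm sq}$ likewise for the squared loss. Our lower bounds use only $r(x)=\frac\lambda2\|x\|^2$.

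We need one form of accelerated non-uniform sampling. Rates of this kind are known [15, 16]; Appendix C gives a proof for completeness.

**Lemma 2.4.** *Let $F=\sum_vf_v+r$ on a Euclidean space, where $f_v$ is convex and $L_v$-smooth and $r$ is known, proper, closed and 1-strongly convex. Put $R=\sum_v(1+\sqrt{L_v})$. From any $z_0$, and for any $0<\eta\le1/2$, one can find $z$ with*

$$\mathbb E F(z)-F(z^*)\le\eta\|z_0-z^*\|^2$$

*using $O(R\log(R/\eta))$ gradients of individual $f_v$.*

## 3 The Squared Loss

### 3.1 Our Lower Bound

**Theorem 3.1.** *If the dataset has a $(k,w,\rho)$ packing, then $Q_{\rm sq}=\Omega(k)$. If also $w\rho^2\ge72\lambda$, then*

$$Q_{\rm sq}=\Omega\Big(k\rho\sqrt{w/\lambda}\,\log(1/\varepsilon)\Big).$$

*In all cases, therefore, $Q_{\rm sq}=\Omega(k+k\rho\sqrt{w/\lambda})$.*

**High-Level Intuition.** Each set $C_c$ receives its own ridge regression problem with a square Gaussian matrix $G_c$. These problems have separate variables but a common output space, so a mixed product returns only the sum of their outputs.

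The solution of problem $c$ is spread along a chain of nearly orthonormal vectors. If the algorithm spends a total share $p$ of its queries on $c$, its squared correlation with the $t$-th vector is $O((2p)^t/t!)$. It therefore reaches depth $O(p)$, just as if it had made $p$ ordinary queries.

### 3.2 A Matching Algorithm

**Theorem 3.2.** $Q_{\rm sq}=\widetilde O(n+\sqrt{s_{\rm sq}/\lambda})$.

The algorithm follows ClusterACDM, with the Haar basis of the hierarchy in Lemma 2.3(a).

## 4 General Losses

### 4.1 Our Lower Bound

**Theorem 4.1.** *If the dataset has a $(k,w,\rho)$ packing, then*

$$Q_{\rm cvx}=\Omega\Big(k\sqrt{w/\lambda}\cdot\min\{1,\rho\sqrt k\}\Big).$$

*This holds even when all losses are convex quadratics.*

**High-Level Intuition.** The solution is close to a sequence $\bar x_0,\bar x_1,\dots$ in spaces of growing dimension. The vector $\bar x_{t+1}$ is the concatenation of $k$ random images of $\bar x_t$, each scaled by $1/\sqrt k$. Cluster $c$ owns the $c$-th random map, so feature matrices differ by only $O(1/\sqrt k)$.

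The loss of cluster $c$ selects the block of $\bar x_{t+1}$ with which its image is compared. With the squared loss, this selection would have to be done by the feature matrices, which would move them far apart.

### 4.2 A Matching Algorithm

**Theorem 4.2.** $Q_{\rm cvx}=\widetilde O(n+\sqrt{s_{\rm cvx}/\lambda})$.

A general loss is not invariant under rotations of the examples, so a Haar transformation is unavailable. We instead write each $A_i$ as a telescoping sum along a hierarchy, and introduce an auxiliary variable for every small increment.

## 5 Proofs of the Main Theorems

*Proof of Theorem 1.2.* The upper bounds are Theorems 3.2 and 4.2. The singletons form a packing with $k=n$, and the whole dataset is a $(1,1,1)$ packing. Hence $Q_{\rm cvx}\ge Q_{\rm sq}=\Omega(n+1/\sqrt\lambda)$.

If $s\delta_s\ge1$, Lemma 2.2 gives a packing with $k\rho\sqrt w=\Omega(\sqrt{s\delta_s}/\log^2n)$. Apply Theorem 3.1.

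If $s\delta_s'\ge1$, apply Lemma 2.2 to the metric $\min\{1,\sqrt s\,d_{ij}\}$. The resulting $(k,w,\rho')$ packing is a $(k,w,\rho'/\sqrt s)$ packing for $d$. Since

$$k\sqrt w\cdot\rho'\sqrt{k/s}=\Omega\big(\sqrt{s\delta'_s}/\log^{5/2}n\big),$$

Theorem 4.1 finishes the proof. ∎

*Proof of Theorem 1.1.* We always have $\delta_t\le4$ and $\delta'_t\le\min\{1,t\delta_t\}$. An $(s,\delta)$ raw clustering gives $\delta_t\le\delta$ for $t\ge s$. So $s_{\rm sq}\le4s+n\delta$ and $s_{\rm cvx}\le\min\{n,s+n^2\delta\}$, which proves the upper bounds.

For the lower bounds, apply Theorems 3.1 and 4.1 to two datasets that have $(s,\delta)$ raw clusterings. The first consists of $s$ tiny groups of nearly equal size, placed near orthonormal vectors. It has an $(s,w,1)$ packing with $w\ge1/(2s)$. The second is $a_i=\sqrt{\delta/2}\,\mathbf e_i$, which has an $(n,1/n,\sqrt\delta)$ packing. ∎

# Appendix

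## A Analysis for the Squared Loss

### A.1 Three Tools

**Bumps.** Given a packing, let $\psi_c(i)=\max\{0,\rho/2-d(i,C_c)\}$. These functions have disjoint supports, $\psi_c=\rho/2$ on $C_c$, and

$$\sum_c|\psi_c(i)-\psi_c(j)|\le d_{ij}. \tag{A.1}$$

If only one term is nonzero, this holds because $\psi_c$ is 1-Lipschitz. Otherwise $i$ and $j$ lie in the supports of different $\psi_c$ and $\psi_{c'}$, and the sum is $\rho-d(i,C_c)-d(j,C_{c'})\le d_{ij}$.

**Gaussian conditioning.** Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. A *forward probe* reveals $Gv_j$ and a *backward probe* reveals $G^Tu_j$, where $j$ is the time and the vector depends on earlier answers.

By Gram–Schmidt, we may take the $v_j$ orthonormal and the $u_j$ orthonormal. A redundant probe is replaced by a new orthogonal one. Let $\Pi_V$ and $\Pi_U$ project onto the orthogonal complements of the forward and backward probes made so far. Using the projectors just before time $j$, define $g_j=\Pi_UGv_j$ or $h_j=\Pi_VG^Tu_j$.

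**Fact A.1.** *Given the past, $g_j\sim N(0,\Pi_U/m)$ and $h_j\sim N(0,\Pi_V/m)$. At every time,*

$$G=\sum_{\text{forward }j}g_jv_j^T+\sum_{\text{backward }j}u_jh_j^T+\Pi_UG\Pi_V. \tag{A.2}$$

*Given the past, the last term has the law of $\Pi_U\widetilde G\Pi_V$ for an independent copy $\widetilde G$. If several independent matrices are probed, their last terms are conditionally independent.*

This follows by induction. A forward probe splits the last term into $g_jv_j^T$ and $\Pi_UG(\Pi_V-v_jv_j^T)$, which are independent Gaussians. Backward probes are symmetric.

**Lemma A.2** (Gil' [12]). *If $Z$ is strictly lower triangular, then $\|Z^t\|^2\le\|Z\|_F^{2t}/t!$.*

*Proof.* Let $z_i$ be the squared norm of row $i$. For a unit vector $u$, let $\beta_t(j)$ be the squared norm of the first $j$ coordinates of $Z^tu$. Cauchy–Schwarz gives $\beta_{t+1}(j)\le\sum_{i\le j}z_i\beta_t(i-1)$. Hence

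$$\|Z^tu\|^2\le\sum_{i_1<\dots<i_t}z_{i_1}\cdots z_{i_t}\le\Big(\sum_iz_i\Big)^t\Big/t!.\qquad∎$$

In both lower bounds we draw a random instance that satisfies (1.3) with probability $1-o(1)$. We show that every deterministic algorithm with too few queries fails with probability $1-o(1)$. Averaging over the random seed then covers randomized algorithms.

### A.2 Proof of Theorem 3.1

**Step 1: the instance.** Scale each $\psi_c$ by a factor at most 1 so that $\frac1n\sum_i\psi_c(i)^2=w\rho^2/4$. This preserves (A.1). Let $G_1,\dots,G_k$ be $D\times D$ matrices with independent $N(0,1/D)$ entries. For $x=(x^1,\dots,x^k)$, define

$$A_ix=\tfrac13\sum_c\psi_c(i)G_cx^c,\qquad l_i=\tfrac13\sum_c\psi_c(i)\mathbf e_c .$$

As $D\to\infty$, all $\|G_c\|\le3$ with probability $1-o(1)$, and then (1.3) holds. Block $c$ of the solution is

$$x^{*c}=\arg\min_{z}\ \|G_cz-\mathbf e_c\|^2+\nu\|z\|^2,\qquad\nu=\frac{36\lambda}{w\rho^2}.$$

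Define $\gamma\in(0,1)$ by $\gamma+1/\gamma=2+\nu$.

A mixed query is simulated by one forward and one backward probe of $G=[G_1\cdots G_k]$. Suppose the algorithm makes $Q$ queries and outputs $\hat x$. Call its probes *early*. Write $v_j^c$ and $h_j^c$ for the $c$-th blocks of $v_j$ and $h_j$, and put

$$p_c=\sum_{\text{early }j}\|v_j^c\|^2,\qquad q_c=\sum_{\text{early }j}\langle u_j,\mathbf e_c\rangle^2\le1 .$$

Then $\sum_cp_c=Q$ and $\sum_cq_c\le Q$. Call $c$ *neglected* if $p_c+q_c\le4Q/k$. At least half of the indices are neglected.

**Step 2: the chain.** After the algorithm stops, we make further probes for the analysis. Fix a large $T$. For each $c$ in turn, set $y_0=\mathbf e_c$ and do the following for $t=0,\dots,T$:

- Probe $y_t$ backward, and set $x_t=\sum_jh_j^c\langle u_j,y_t\rangle$.
- Probe $x_t$, placed in block $c$, forward, and set $y_{t+1}=\sum_jg_j\langle v_j^c,x_t\rangle$.

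Later probes are orthogonal to vectors already probed. So these sums may range over all $N=2Q+2k(T+1)$ probes.

Fix $c$. Let $V,U,M_g,M_h$ have columns $v_j^c,u_j,g_j,h_j^c$ respectively, in time order. Then, for $t\le T$,

$$x_t=M_hU^Ty_t,\quad y_{t+1}=M_gV^Tx_t,\quad UU^Ty_t=y_t,\quad VV^Tx_t=x_t. \tag{A.3}$$

Write $\approx$ for equality up to an error of norm $\eta=\mathrm{poly}(N)\sqrt{\log D/D}$. Given the past, each $g_j$ and $h_j^c$ is a centered Gaussian with covariance at most $I/D$ and trace at least $1-N/D$. Gaussian tail bounds and a union bound show that the following hold for all $c$ with probability $1-o(1)$:

1. $M_g^TM_g\approx I$, $M_h^TM_h\approx I$, and $M_g^T\mathbf e_c\approx0$.
2. $\langle v_{j'}^c,h_j^c\rangle\approx0$ whenever $j'<j$.
3. $|\langle\hat x^c,h_j^c\rangle|\le\eta\|\hat x^c\|$ whenever $j$ is not early.

By item 1 and (A.3), we have $\langle x_t,x_{t'}\rangle\approx\langle y_t,y_{t'}\rangle$ and $\langle y_{t+1},y_{t'+1}\rangle\approx\langle x_t,x_{t'}\rangle$. Also $\langle y_0,y_t\rangle\approx0$ for $t\ge1$. Hence $x_0,\dots,x_T$ are approximately orthonormal.

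The last term of (A.2) vanishes on probed vectors. With $x_{-1}=0$, we get

$$G_cx_t=y_{t+1}+UM_h^Tx_t\approx y_{t+1}+y_t,\qquad G_c^Ty_t=x_t+VM_g^Ty_t\approx x_t+x_{t-1}.$$

Thus $G_c^T\mathbf e_c\approx x_0$, and $G_c^TG_cx_t\approx x_{t-1}+2x_t+x_{t+1}$ for $t<T$. Substitute $\gamma\sum_{t<T}(-\gamma)^tx_t$ into the normal equations $(G_c^TG_c+\nu I)z=G_c^T\mathbf e_c$. By the choice of $\gamma$, the residual has norm at most $2\gamma^T+\eta$. Therefore

$$x^{*c}=\gamma\sum_{t<T}(-\gamma)^tx_t+o(1),\qquad\|x^{*c}\|=\frac{\gamma}{\sqrt{1-\gamma^2}}+o(1). \tag{A.4}$$

Here and below, error terms $o(1)$ vanish as first $D$ and then $T$ tend to infinity.

**Step 3: what the algorithm knows.** Put $X=V^TM_h$ and $Y=U^TM_g$. By (A.3),

$$\langle\hat x^c,x_t\rangle=(M_h^T\hat x^c)^T(YX)^t\,U^T\mathbf e_c .$$

Both $X$ and $Y$ have norm at most $1+\eta$. For $j'<j$, we have $Y_{j'j}=0$ by the definition of $g_j$, and $X_{j'j}\approx0$ by item 2. Set these entries of $X$ to zero. By item 3, we may also set the non-early entries of $M_h^T\hat x^c$ to zero. For $t\le T$, this changes the expression by at most $\eta\|\hat x^c\|$, after enlarging the polynomial in $\eta$.

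In every surviving term of the expanded product, time increases from right to left and ends at an early probe. So only early probes contribute. Let $Z$ be the product of $Y$ and the modified $X$, both restricted to early rows and columns. It is strictly lower triangular, and

$$\|Z\|_F^2\le\|Y\|^2\|M_h\|^2p_c\le2p_c .$$

The early part of $U^T\mathbf e_c$ has squared norm $q_c$. Lemma A.2 now gives

$$|\langle\hat x^c,x_t\rangle|\le\|\hat x^c\|\Big(\sqrt{2q_c(2p_c)^t/t!}+\eta\Big). \tag{A.5}$$

**Step 4: the error.** Suppose that $t_0\ge0$ satisfies, for every neglected $c$,

$$\sum_{t\ge t_0}2q_c\frac{(2p_c)^t}{t!}\le\frac{\gamma^{2t_0}}{16}. \tag{A.6}$$

For such a $c$, let $z=\sqrt{1-\gamma^2}\sum_{t_0\le t<T}(-1)^t\gamma^{t-t_0}x_t$, so that $\|z\|\le1+o(1)$. By (A.4), (A.5) and Cauchy–Schwarz,

$$\langle x^{*c},z\rangle=\gamma^{t_0}\|x^{*c}\|+o(1),\qquad|\langle\hat x^c,z\rangle|\le(\gamma^{t_0}/4+o(1))\|\hat x^c\| .$$

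The relative error $E=\|\hat x^c-x^{*c}\|/\|x^{*c}\|$ therefore satisfies

$$E\ge\gamma^{t_0}-(1+E)\big(\gamma^{t_0}/4+o(1)\big),$$

which forces $E\ge\gamma^{t_0}/2$. Summing over neglected blocks gives

$$\|\hat x-x^*\|^2\ge\tfrac19\gamma^{2t_0}\|x^*\|^2. \tag{A.7}$$

If $Q\le k/200$, then (A.6) holds with $t_0=0$, since its left side is at most $0.04e^{0.04}<1/16$. The algorithm fails. Hence $Q_{\rm sq}>k/200$.

Now let $w\rho^2\ge72\lambda$, so that $\gamma\ge1/2$, and let $Q>k/200$. Take $t_0=\lceil6000Q/k\rceil=O(Q/k)$. For neglected $c$ and $t\ge t_0$,

$$(2p_c)^t/t!\le\big(8eQ/(kt)\big)^t\le256^{-t}.$$

The left side of (A.6) is then at most $4\cdot256^{-t_0}\le\gamma^{2t_0}/16$. By (A.7), success requires $\gamma^{2t_0}\le9\varepsilon$. Since $\log(1/\gamma)\le\gamma^{-1/2}-\gamma^{1/2}=\sqrt\nu$, we conclude that $Q=\Omega(k\log(1/\varepsilon)/\sqrt\nu)$.

Only values of $t_0$ with $\gamma^{2t_0}>9\varepsilon$ need to be considered. So $T$ and $D$ can be taken polynomial in $k$, $\nu+1/\nu$ and $1/\varepsilon$. ∎

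### A.3 Proof of Theorem 3.2

Take the hierarchy of Lemma 2.3(a). Join the children of each node by a balanced binary tree, of depth at most $J$. A binary split with leaf sets $S,S'$ gives a unit vector proportional to $\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|$. Together with the constant unit vector, these form an orthonormal basis $\mathcal B$ of $\mathbb R^n$. Hence

$$P(x)=\sum_{\alpha\in\mathcal B}\frac1{2n}\Big\|A(\alpha)x-\sum_i\alpha_il_i\Big\|^2+r(x).$$

The constant vector has $\|A(\alpha)\|\le\sqrt n$.

Let $\pi_j(i)$ be the label of the level-$j$ ancestor of leaf $i$. A vector $\alpha$ that splits children of a level-$j$ node has zero sum. Subtracting that node's matrix and using Cauchy–Schwarz gives

$$\|A(\alpha)\|^2\le\sum_{i\in\operatorname{supp}\alpha}d(i,\pi_j(i))^2 .$$

There are at most $2^{j+1}$ such vectors, and each $i$ lies in at most $J$ of their supports. By Minkowski's inequality and Lemma 2.3(a),

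$$\Big(\frac1n\sum_id(i,\pi_j(i))^2\Big)^{1/2}\le\sum_{j'>j}\sqrt{2Js_{\rm sq}2^{-j'}}=O\Big(\sqrt{Js_{\rm sq}2^{-j}}\Big).$$

By Cauchy–Schwarz, level $j$ contributes $O(J\sqrt{s_{\rm sq}})$ to $\sum_\alpha\|A(\alpha)\|/\sqrt n$. All these norm bounds can be computed from the distances.

Apply Lemma 2.4 in the norm $\sqrt\lambda\|x\|$, starting from $0$ with $\eta=\varepsilon/6$. Here $R=O(n+J^2\sqrt{s_{\rm sq}/\lambda})$, and each gradient costs two queries. Strong convexity and Markov's inequality give the required guarantee. ∎

## B Analysis for General Losses

### B.1 Proof of Theorem 4.1

Put

$$\theta=\min\{1,\rho\sqrt k\},\qquad\nu=\frac{20\lambda}{w\theta^2},\qquad T=\Big\lfloor\frac1{10\sqrt\nu}\Big\rfloor-1 .$$

If $T<1$, the claimed bound is $O(k)$ and follows from Theorem 3.1. Otherwise it suffices to show that $Q\le kT/20$ queries fail. In this proof, $o(1)$ denotes convergence to zero in probability as $D\to\infty$, with all other parameters fixed.

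**Step 1: the instance.** Let $D_0=D$ and $D_{t+1}=kDD_t$. The variable is $x=(x_0,\dots,x_T)$ with $x_t\in\mathbb R^{D_t}$. Split $x_{t+1}$ into $k$ blocks $x_{t+1}^c\in\mathbb R^{DD_t}$.

For $t<T$ and $c\le k$, let $G_{t,c}$ be a $DD_t\times D_t$ matrix with independent $N(0,1/(DD_t))$ entries. Its aspect ratio tends to infinity, so all its singular values are $1+o(1)$. Define

$$A_ix=\frac12\Big(x,\ \Big(\sum_c\psi_c(i)G_{t,c}x_t\Big)_{t<T}\Big),$$

using the unscaled bumps. By (A.1), condition (1.3) holds whenever all $\|G_{t,c}\|\le2$.

Set $\phi_i=0$ outside the packing. For $i\in C_c$, set

$$\phi_i(z,z')=\frac{\theta^2}{40}\bigg(\frac1k\|2z_0-\mathbf e_1\|^2+\sum_{t<T}\Big\|2z_{t+1}^c-\frac4{\rho\sqrt k}z'_t\Big\|^2\bigg).$$

The bracket is the squared norm of an affine map. The linear part of that map has squared norm at most $4+16/(\rho^2k)\le20/\theta^2$. So $\phi_i$ is convex and 1-smooth. It does not depend on the random matrices.

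Let $W_tx_t=k^{-1/2}(G_{t,1}x_t,\dots,G_{t,k}x_t)$. The singular values of $W_t$ are also $1+o(1)$. The objective is $w\theta^2/40$ times

$$\|x_0-\mathbf e_1\|^2+\sum_{t<T}\|x_{t+1}-W_tx_t\|^2+\nu\|x\|^2. \tag{B.1}$$

**Step 2: the solution.** Let $\bar x_0=\mathbf e_1$ and $\bar x_{t+1}=W_t\bar x_t$. Then $\|\bar x_t\|=1+o(1)$, and (B.1) equals $\nu(T+1)(1+o(1))$ at $\bar x$.

Consequently $\|x^*\|\le(1+o(1))\sqrt{T+1}$. Moreover, the $T+1$ residuals at $x^*$ have total squared norm at most $\nu(T+1)(1+o(1))$. Propagating them through the maps $W_t$ and using Cauchy–Schwarz gives

$$\|x_t^*-\bar x_t\|\le(1+o(1))(T+1)\sqrt\nu\le0.1+o(1). \tag{B.2}$$

**Step 3: what the algorithm knows.** A mixed query is simulated by one forward and one backward probe of each $G_t=[G_{t,1}\cdots G_{t,k}]$. Let $\mathcal F_q$ denote the results of all probes for the first $q$ queries.

**Claim B.1.** *For $0\le t\le T$, $0\le q\le Q$ and every $\mathcal F_q$-measurable vector $z$,*

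$$|\langle z,\bar x_t\rangle|\le\bigg(\sqrt{\tbinom qt k^{-t}}+o(1)\bigg)\|z\| .$$

*Proof.* We use induction on $t$. The case $t=0$ is Cauchy–Schwarz. For the inductive step, let $z=(z^1,\dots,z^k)$ be a unit vector, so that

$$\langle z,\bar x_{t+1}\rangle=k^{-1/2}\sum_c\langle z^c,G_{t,c}\bar x_t\rangle .$$

Expand $G_t$ by (A.2) after $q$ queries, indexing the probes by their query number.

The backward terms contribute $o(1)$, because $\mathbb E\|h_j\|^2\le k/D$.

For the last term of (A.2), condition on $\mathcal F_q$ and on $G_0,\dots,G_{t-1}$. This fixes $z$ and $\bar x_t$. By Fact A.1, each $c$ contributes a centered Gaussian of variance at most $\|\bar x_t\|^2/(DD_t)$, which is again $o(1)$.

By Cauchy–Schwarz, the forward terms contribute at most

$$k^{-1/2}\Big(\sum_{j\le q}\sum_c\langle z^c,g_j\rangle^2\Big)^{1/2}\Big(\sum_{j\le q}\sum_c\langle v_j^c,\bar x_t\rangle^2\Big)^{1/2}.$$

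The Gram matrix of the $g_j$ is $I+o(1)$, so the first double sum is at most $1+o(1)$. The unit vector $v_j$ is $\mathcal F_{j-1}$-measurable. By the induction hypothesis, the second double sum is at most

$$\sum_{j\le q}\tbinom{j-1}tk^{-t}+o(1)=\tbinom q{t+1}k^{-t}+o(1).$$

This proves the claim for $t+1$. ∎

**Step 4: the error.** For $t\ge T/2$, we have $t\ge1$ and

$$\tbinom Qtk^{-t}\le\big(eQ/(kt)\big)^t\le(e/10)^t\le0.28 .$$

Claim B.1 with $z=\hat x_t$ then gives $\|\hat x_t-\bar x_t\|^2\ge0.72-o(1)$. At least half of the levels satisfy $t\ge T/2$, so $\|\hat x-\bar x\|\ge(0.6-o(1))\sqrt{T+1}$. With (B.2),

$$\|\hat x-x^*\|\ge(0.5-o(1))\sqrt{T+1}\ge(0.5-o(1))\|x^*\| .$$

The algorithm fails. ∎

### B.2 Proof of Theorem 4.2

**Telescoping.** Take the hierarchy of Lemma 2.3(b), which has $O(n)$ nodes. Call a node $v$ an *anchor* if it is the root or $2^{j(v)}d_v^2\ge1$, and call it *short* otherwise. Each short node *belongs* to its nearest anchor ancestor. Below, $c$ ranges over anchors and $v$ over short nodes, unless stated otherwise.

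For every node $u$, let $b_u=\sqrt{(J+1)w_u}$. Define

$$K_c=b_cA_c,\qquad K_v=b_v(A_v-A_{\mathrm{parent}(v)}).$$

Walk upward from leaf $i$ to the first anchor $c(i)$, and let $I(i)$ be the set of short nodes passed. Then $A_i=K_{c(i)}/b_{c(i)}+\sum_{v\in I(i)}K_v/b_v$. Define the known functions

$$\Phi_c(y,\zeta)=\frac1n\sum_{i:\,c(i)=c}\phi_i\Big(\frac y{b_c}+\sum_{v\in I(i)}\frac{\zeta_v}{b_v}\Big).$$

Each argument has at most $J+1$ terms, and node $u$ appears for at most $w_un$ examples. So $\Phi_c$ is convex and 1-smooth. It depends only on those $\zeta_v$ for which $v$ belongs to $c$. Moreover,

$$P(x)=\sum_c\Phi_c\big(K_cx,(K_vx)_v\big)+r(x).$$

**Lifting.** The conjugate $\Phi_c^*(p,q)$ is 1-strongly convex. Let $\Psi_c$ be the conjugate of $\Phi_c^*(p,q)-\frac14\|q\|^2$. Then $\Psi_c$ is convex and 2-smooth. Since conjugation turns sums into infimal convolutions,

$$\Phi_c(y,\zeta)=\min_\xi\ \Psi_c(y,\xi)+\|\zeta-\xi\|^2,$$

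with minimizer $\xi=\zeta-\frac12\nabla_\zeta\Phi_c(y,\zeta)$. Hence $P(x)=\min_\xi\widehat P(x,\xi)$, where

$$\widehat P(x,\xi)=\sum_c\Psi_c(K_cx,\xi)+\sum_v\|K_vx-\xi_v\|^2+r(x).$$

The minimizer $\xi(x)$ can be computed with $O(n)$ queries.

Choose weights

$$\omega_v=\frac18\min\Big\{1,\ \frac{\lambda}{J2^{j(v)}b_v^2d_v^2}\Big\},$$

with $\omega_v=1/8$ if $d_v=0$. Let $\Gamma(x)$ be the concatenation of the gradients of the $\Phi_c$ at $(K_cx,(K_vx)_v)$. Optimality of $x^*$, strong convexity of $r$, and smoothness of the $\Phi_c$ give

$$P(x)-P(x^*)\ge\tfrac\lambda2\|x-x^*\|^2+\tfrac12\|\Gamma(x)-\Gamma(x^*)\|^2 .$$

We have $\|K_v\|\le b_vd_v$ and $\sum_v2^{-j(v)}\le J$. Therefore

$$\sum_v\omega_v\|\xi_v(x)-\xi_v(x^*)\|^2\le\tfrac\lambda4\|x-x^*\|^2+\tfrac1{16}\|\Gamma(x)-\Gamma(x^*)\|^2\le\tfrac12\big(P(x)-P(x^*)\big). \tag{B.3}$$

**One round.** Given $\tilde x$ with gap $\Delta=P(\tilde x)-P(x^*)$, consider

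$$F(x,\xi)=\widehat P(x,\xi)+\tfrac12\sum_v\omega_v\|\xi_v-\xi_v(\tilde x)\|^2 .$$

We have $F(x,\xi)\ge P(x)$ everywhere, and $F(\tilde x,\xi(\tilde x))=P(\tilde x)$. By (B.3), $\min F\le P(x^*)+\Delta/4$.

Use the squared norm $\lambda\|x\|^2+\sum_v\omega_v\|\xi_v\|^2$. In this norm, $r$ plus the added quadratic is 1-strongly convex. The remaining summands have smoothness

$$L_v\le2\Big(\frac{b_v^2d_v^2}\lambda+\frac1{\omega_v}\Big),\qquad L_c\le2\Big(\frac{b_c^2}\lambda+\sum_{v\text{ belonging to }c}\frac1{\omega_v}\Big).$$

The parameter of Lemma 2.4 thus satisfies

$$R=O\bigg(n+\frac J{\sqrt\lambda}\Big(1+\sum_{u\ne\text{root}}\sqrt{w_u}\min\{1,2^{j(u)/2}d_u\}\Big)\bigg)=O\Big(n+J^2\sqrt{s_{\rm cvx}/\lambda}\Big).$$

The last step uses Cauchy–Schwarz, Lemma 2.3(b), and $\sum_{u\ne\text{root}}2^{-j(u)}\le J$.

The squared distance from $(\tilde x,\xi(\tilde x))$ to the minimizer of $F$ is at most $2\Delta$. Run Lemma 2.4 from this point with $\eta=1/8$. It uses $O(R\log(2R))$ queries and returns a point whose expected gap in $P$ is at most $\Delta/2$.

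**All rounds.** One proximal gradient step from $0$ costs $O(n)$ queries and gives a gap of at most $\frac12\|x^*\|^2$. After $O(\log(1/(\lambda\varepsilon)))$ rounds, the expected gap is at most $\lambda\varepsilon\|x^*\|^2/6$. Strong convexity and Markov's inequality finish the proof. ∎

## C Proof of Lemma 2.4

We use the sampled negative momentum method of Zhou et al. [17], with non-uniform probabilities. We may assume all $L_v>0$. Let

$$R_v=1+\sqrt{L_v},\qquad p_v=R_v/R,\qquad\tau_v=1/(3R_v).$$

Keep an iterate $z$ and points $y_v$, all initially $z_0$, together with the gradients $\nabla f_v(y_v)$. Write $\hat y_v=(1-\tau_v)y_v+\tau_vz$. One iteration is:

1. Sample $v\sim p$ and set $g=\sum_u\nabla f_u(y_u)+(\nabla f_v(\hat y_v)-\nabla f_v(y_v))/p_v$.
2. Set $z^+=\arg\min_{z'}\ \langle g,z'\rangle+r(z')+\frac R2\|z'-z\|^2$.
3. Independently sample $u\sim p$ and replace $y_u$ by $y_u^+=(1-\tau_u)y_u+\tau_uz^+$.

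Moving the linearization of each $f_v$ at $z^*$ into $r$ does not change the iterates. So we may assume that $f_v\ge0=f_v(z^*)$ and that $z^*$ minimizes $r$. Step 2 then gives

$$\langle g,z^+-z^*\rangle\le\tfrac R2\|z-z^*\|^2-\tfrac{R+1}2\|z^+-z^*\|^2-\tfrac R2\|z^+-z\|^2. \tag{C.1}$$

Let $E_v=\|\nabla f_v(\hat y_v)-\nabla f_v(y_v)\|^2$. Smoothness and convexity give

$$\begin{aligned}
f_v(y_v^+)&\le f_v(\hat y_v)+\tau_v\langle\nabla f_v(\hat y_v),z^+-z\rangle+\tfrac{L_v\tau_v^2}2\|z^+-z\|^2,\\
f_v(\hat y_v)&\le f_v(y_v)+\langle\nabla f_v(\hat y_v),\hat y_v-y_v\rangle-E_v/(2L_v),\\
f_v(\hat y_v)&\le\langle\nabla f_v(\hat y_v),\hat y_v-z^*\rangle .
\end{aligned}$$

Add these with weights $1$, $1-\tau_v$ and $\tau_v$, and divide by $\tau_v$. Using $L_v\le R_v^2$ and $\tau_v\le1/3$, we obtain

$$\frac{f_v(y_v^+)-f_v(y_v)}{\tau_v}\le-f_v(y_v)+\langle\nabla f_v(\hat y_v),z^+-z^*\rangle+\frac{R_v}6\|z^+-z\|^2-\frac{E_v}{R_v}. \tag{C.2}$$

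The mean of $g$ is $\bar g=\sum_v\nabla f_v(\hat y_v)$, and its variance is at most $R\sum_vE_v/R_v$. By Young's inequality,

$$\mathbb E\langle\bar g-g,z^+-z^*\rangle=\mathbb E\langle\bar g-g,z^+-z\rangle\le\sum_v\frac{E_v}{R_v}+\frac R4\mathbb E\|z^+-z\|^2. \tag{C.3}$$

Sum (C.2) over $v$ and apply (C.1) and (C.3). Since $3Rp_v=1/\tau_v$, the potential

$$3R\sum_vf_v(y_v)+\tfrac{R+1}2\|z-z^*\|^2$$

contracts in expectation by a factor $1-1/(3R)$ per iteration. It starts at $O(R^3)\|z_0-z^*\|^2$. Finally, $\sum_vf_v$ is $R^2$-smooth, so one full proximal gradient step from $z$ has objective gap at most $\frac{R^2}2\|z-z^*\|^2$. ∎

## D From Clusterings to Packings and Hierarchies

*Proof of Lemma 2.2.* Let $\Lambda=1+\log_2n$. For a scale $\rho$, carve up the points as follows. Choose a remaining point, and let $B(t)$ be the set of remaining points within distance $t$ of it. Take the least integer $m\ge0$ with $|B((m+1)\rho)|\le2|B(m\rho)|$, so that $m\le\log_2n$. Call the larger ball a *cell* and the smaller its *core*. Remove the cell and repeat.

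Cells have diameter at most $2\Lambda\rho$. Each core contains at least half of its cell, and different cores are more than $\rho$ apart.

Do this for $\rho=2^{-j}$, $j=0,\dots,M$, where $M=O(\log n)$ satisfies $(2\Lambda2^{-M})^2\le1/(2n)$. Let $k=\lfloor(s-1)/(M+1)\rfloor$. If $k=0$, the $(1,1,1)$ packing proves the lemma.

Otherwise, call the $k$ largest cells at each scale *big*. Let $p_j$ be the fraction of points outside big cells at scale $j$. Assign each point to its big cell at the finest scale where it has one, and put the remaining points in one extra cluster. This gives at most $s$ clusters. A point assigned at scale $j-1$ is not in a big cell at scale $j$, so

$$\delta_s\le\frac1{2n}+16\Lambda^2\sum_{j=0}^Mp_j4^{-j}.$$

Since $\delta_s\ge1/n$, some scale $\rho=2^{-j}$ has $p_j\rho^2=\Omega(\delta_s/\log^3n)$.

Sort the cells of that scale by decreasing size, and deal them cyclically into $k$ groups. Each cell is at least as large as the average cell of the next round, counting missing cells as empty. So every group receives at least $p_jn/k$ points. Replace cells by their cores and trim the groups to a common size. The result is a $(k,w,\rho)$ packing with $kw\ge p_j/2$. ∎

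*Proof of Lemma 2.3.* For $0\le j<J$, let $\mathcal S_j$ attain $\delta_{2^j}$. Choose an independent uniform representative in each cluster of each $\mathcal S_j$. Set $\pi_J(i)=i$, and let $\pi_j(i)$ be the representative of the cluster of $\mathcal S_j$ that contains $\pi_{j+1}(i)$. The values of $\pi_j$ form level $j$ of a hierarchy.

Let $i$ be uniform. By downward induction, each $\pi_j(i)$ is uniform on $[n]$. Given $\pi_{j+1}(i)$, the point $\pi_j(i)$ is uniform in the same cluster of $\mathcal S_j$. Therefore

$$\mathbb E\sum_{v:\,j(v)=j+1}2^{j+1}w_vd_v^2=2^{j+1}\delta_{2^j}\le2s_{\rm sq}.$$

Summing over $j$ shows that some outcome satisfies (a).

For (b), let $\mathcal S_j$ attain $\delta'_{2^j}$ instead. Since $\min\{1,2^{j+1}d^2\}\le2\min\{1,2^jd^2\}$, each level contributes at most $4s_{\rm cvx}$ in expectation. ∎

## References

[1] Z. Allen-Zhu, Y. Yuan, K. Sridharan. Exploiting the structure: stochastic gradient methods using raw clusters. NIPS 2016.

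[2] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.

[3] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS 2016.

[4] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. ALT 2020.

[5] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT 2020.

[6] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. COLT 2026.

[7] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[8] A. Jadbabaie, A. Makur, D. Shah. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522.

[9] J. Creutzig, S. Dereich, T. Müller-Gronbach, K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, 2009.

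[10] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

[11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 2011.

[12] M. I. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.

[13] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.

[14] M. Gavish, B. Nadler, R. Coifman. Multiscale wavelets on trees, graphs and high dimensional data. ICML 2010.

[15] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML 2016.

[16] A. Chambolle, M. J. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM Journal on Optimization*, 2018.

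[17] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. AISTATS 2019.
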